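\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\vev}[1]{\langle #1\rangle}
\newcommand{\ep}{\epsilon}
\newcommand{\p}{\partial}
\newcommand{\pbar}{\bar\partial}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short proof of the eigenvalue law for large correlated Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove, without diagrams, the self-consistent equations of Kuczala and Sharpee for the eigenvalue distribution of $N\times N$ complex Gaussian matrices with correlated reciprocal elements. The variances may be any numbers of size $O(1/N)$, and the correlation coefficients any numbers in $[-1,1]$. One interpolation yields the equations, and a rotation of a single row and column shows that their regularization can be removed. When all variances are positive, a sum of squares shows that the distribution defined by the equations has the predicted boundary.
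\end{abstract}

\maketitle

Whether a large network of neurons or species is stable depends on where the eigenvalues of its connectivity matrix lie \cite{may,scs,ass}. Real networks are heterogeneous, and the two connections joining a pair of nodes need not be independent \cite{song}. Kuczala and Sharpee \cite{ks} took both features into account. By summing planar diagrams they found self-consistent equations for the eigenvalue density and a Perron--Frobenius criterion for its boundary. Their derivation assumes that a regularization can be removed after the large-size limit, and that a nontrivial solution signals a nonzero density.

Rigorous results cover parts of this picture, often for non-Gaussian elements too, by long arguments. The homogeneous case is the elliptic law \cite{sommers,no}. For independent elements, Cook \emph{et al.}\ \cite{chnr} proved convergence under an admissibility condition on the variances, using a singular value bound based on the regularity lemma \cite{cook}. Alt and Kr\"uger \cite{ak} studied the support in that case. Han and Song \cite{hs} removed admissibility by working with permanents. They also allowed a constant correlation when the variance matrix is symmetric and doubly stochastic. Erd\H{o}s, Kr\"uger and Renfrew \cite{ekr} analyzed the exterior of the spectrum for regular profiles with correlations bounded away from $\pm1$. Collins \emph{et al.}\ \cite{collins} proved convergence and identified the support for fixed polynomials in GUE matrices. We know of no earlier proof for general variances and correlations. The one given here uses none of these results.

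The network $\dot x=-x+Jx$ on $N$ nodes is specified by the complex matrix $J$. We take the real and imaginary parts of its elements to be centered and jointly Gaussian, with
\begin{equation}
\begin{aligned}
\vev{J_{ij}\bar J_{kl}}&=S_{ij}\delta_{ik}\delta_{jl}, & S_{ij}&=g_{ij}^2/N,\\
\vev{J_{ij}J_{kl}}&=T_{ij}\delta_{il}\delta_{jk}, & T_{ij}&=\tau_{ij}g_{ij}g_{ji}/N.
\end{aligned}
\label{model}
\end{equation}
The gains are bounded, and we scale them so that $0\le g_{ij}\le1$. The correlations satisfy $\tau_{ij}=\tau_{ji}\in[-1,1]$. Distinct pairs $\{J_{ij},J_{ji}\}$ are independent. Let $\mu$ be the probability measure giving mass $1/N$ to each eigenvalue of $J$.

The proof has three steps. We first interpolate between a solution of the equations and the random Green's function, which replaces both the diagrams and the usual stability analysis. We then bound the number of small singular values of $z-J$ at all scales at once, so no separate theorem on the least one is needed. The boundary is treated in the Appendix, where we never have to construct the nontrivial solution at zero regularization.

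As in Refs.~\cite{girko,fz,ks}, we pass to a Hermitian problem. For $\ep>0$ put $Y=z-J$ and
\[
Z=\begin{bmatrix}\ii\ep&z\\ \bar z&\ii\ep\end{bmatrix},\qquad
\Jc=\begin{bmatrix}0&J\\ J^\dagger&0\end{bmatrix}.
\]
The matrix Green's function is
\begin{equation}
\Gc=(Z-\Jc)^{-1}=\begin{bmatrix}-\ii A&C^\dagger\\ C&-\ii D\end{bmatrix},
\end{equation}
with $A=\ep(YY^\dagger+\ep^2)^{-1}$, $D=\ep(Y^\dagger Y+\ep^2)^{-1}$ and $C=Y^\dagger A/\ep$. The equations of Ref.~\cite{ks}, for vectors $a,d\in[0,\infty)^N$ and $c\in\mathbb C^N$, are
\begin{equation}
\begin{gathered}
a=\hat a/q,\quad d=\hat d/q,\quad c=\bar w/q,\quad q=\hat a\hat d+|w|^2,\\
\hat a=\ep+S^\top a,\qquad \hat d=\ep+Sd,\qquad w=z-Tc.
\end{gathered}
\label{sc}
\end{equation}
Products and quotients of vectors are componentwise, and a vector used as a block stands for a diagonal matrix. We write $\p=\p/\p z$, $\pbar=\p/\p\bar z$, $\Delta=4\p\pbar$, and
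\[
\Mc=\begin{bmatrix}-\ii a&\bar c\\ c&-\ii d\end{bmatrix},\qquad
\rho_\ep=\frac1{\pi N}\,\pbar\sum_ic_i .
\]
The symbol $\lesssim$ hides a constant, which is absolute unless we indicate otherwise.

\medskip
\noindent\textbf{Theorem.} \emph{Let $J$ be as in Eq.~\eqref{model}.}

(i) \emph{For each $z$ and $\ep>0$, Eqs.~\eqref{sc} have exactly one solution. It is smooth in $(z,\ep)$, and}
\begin{equation}
\|\vev{\Gc}-\Mc\|\lesssim_\ep N^{-1/2}.
\label{approx}
\end{equation}

(ii) \emph{As $\ep\to0$, $\rho_\ep$ converges weakly to a probability measure $\rho$, determined by $N$, $g$ and $\tau$. For every bounded continuous $f$,}
\[
\Big\langle\Big|\int f\,\dd\mu-\int f\,\dd\rho\Big|\Big\rangle\to0\qquad(N\to\infty),
\]
\emph{uniformly in $g$ and $\tau$.}

(iii) \emph{Suppose all $g_{ij}>0$. For a solution $c$ of}
\begin{equation}
c_i\Big(z-\sum_jT_{ij}c_j\Big)=1,\qquad i=1,\dots,N,
\label{outside}
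\end{equation}
\emph{let $\lambda_1$ be the Perron eigenvalue of $K_{ij}=|c_i|^2S_{ij}$. Then $z$ lies outside the support of $\rho$ if and only if there is a solution with $\lambda_1<1$. Every boundary point of the support has a solution with $\lambda_1=1$, and every point with such a solution belongs to the support.}
\medskip

\paragraph{Self-consistent equations}
The right sides of Eqs.~\eqref{sc} map the compact convex set $0\le a_i,d_i\le1/\ep$, $|c_i|\le1/\ep$ continuously into itself. Brouwer's theorem therefore gives a solution. Fix any solution.

For a deterministic matrix $R$ whose four blocks have diagonals $r^{11},\dots,r^{22}$, Eq.~\eqref{model} gives
\[
\Sigma[R]\equiv\vev{\Jc R\Jc}=\begin{bmatrix}Sr^{22}&Tr^{21}\\ Tr^{12}&S^\top r^{11}\end{bmatrix}.
\]
This linear map satisfies $\|\Sigma[R]\|\le2\|R\|$, and Eqs.~\eqref{sc} say that $\Mc=(Z-\Sigma[\Mc])^{-1}$. We now trade the self-energy for the random matrix:
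\[
\Gc_t=\big(Z-(1-t)\Sigma[\Mc]-\sqrt t\,\Jc\big)^{-1},\qquad 0\le t\le1 .
\]
Then $\Gc_0=\Mc$ and $\Gc_1=\Gc$. The matrix being inverted has imaginary part at least $\ep$, so $\|\Gc_t\|\le1/\ep$. Gaussian integration by parts gives $\vev{\Gc_t\Jc\Gc_t}=2\sqrt t\,\vev{\Gc_t\Sigma[\Gc_t]\Gc_t}$, and hence
\begin{equation}
\frac{\dd}{\dd t}\vev{\Gc_t}=\big\langle\Gc_t\,\Sigma[\Gc_t-\Mc]\,\Gc_t\big\rangle .
\label{flow}
\end{equation}

The matrix $\Sigma[\Gc_t]$ has at most $4N$ nonzero elements. Each is an average of $N$ elements of $\Gc_t$ with bounded weights. It is therefore a Lipschitz function of $J$ in the Hilbert--Schmidt norm, with constant $\lesssim\ep^{-2}N^{-1/2}$. The covariance of $J$ has norm at most $2/N$, so by the Gaussian Poincar\'e inequality each element has variance $\lesssim\ep^{-4}N^{-2}$. Thus $\vev{\|\Sigma[\Gc_t-\vev{\Gc_t}]\|}\lesssim\ep^{-2}N^{-1/2}$, and Eq.~\eqref{flow} shows that $e(t)=\|\vev{\Gc_t}-\Mc\|$ obeys
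\[
e(t)\lesssim\ep^{-2}\int_0^t\big[e(s)+\ep^{-2}N^{-1/2}\big]\dd s .
\]
Gr\"onwall's inequality gives Eq.~\eqref{approx}. The same variance bound applies to $N^{-1}\tr C$.

Next replace every node by $n$ copies with the same gains and correlations. This defines an ensemble $J^{(n)}$ of size $nN$, and our solution, repeated $n$ times, solves its equations. By Eq.~\eqref{approx} the solution is the limit, as $n\to\infty$, of elements of $\vev{\Gc^{(n)}}$. It is therefore unique. It is also smooth, since every derivative of these elements is locally bounded uniformly in $n$. This proves (i).

Statements like (i) are well known \cite{shl,hrs}. The interpolation is a form of the method of characteristics \cite{vsw}; compare also Ref.~\cite{bbvh}.

\paragraph{Rotating one node}
For a set $V$ of nodes, let $J_V$ and $Y_V$ be the principal submatrices, and form $A_V,D_V$ from $Y_V$. We claim that for all $k\in V$, all $z$ and all $\ep>0$,
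\begin{equation}
\Big\langle\Big[(D_V)_{kk}\sum_{i\in V}S_{ik}(A_V)_{ii}\Big]^{1/2}\Big\rangle\lesssim1 .
\label{key}
\end{equation}
This is the random counterpart of the inequality $d_k\hat a_k\le1$, which follows from Eqs.~\eqref{sc}.

Drop the subscript $V$. Let $X$ be $J$ with everything outside row and column $k$ set to zero. Let $X'$ be a copy of $X$ independent of $J$, and put
\[
J(\phi)=J-X+X\cos\phi+X'\sin\phi .
\]
For each $\phi$, the pair $(J(\phi),\dot J(\phi))$ has the law of $(J,X')$.

Fix a realization. The Hermitian matrices $\Jc(\phi)-\Jc$ have their ranges in one subspace of dimension at most six. They can be written $\Pi\Theta(\phi)\Pi^\dagger$, where $\Pi$ is a fixed isometry and $\Theta$ is at most $6\times6$ and affine in $\cos\phi,\sin\phi$. Then
\[
\Gc(\phi)-\Gc=\Gc\Pi\,\Theta\,(1-\Pi^\dagger\Gc\Pi\,\Theta)^{-1}\,\Pi^\dagger\Gc .
\]
So the curve $\ep[\Gc(\phi)-\Gc]$, $|\phi|\le\pi$, lies in a real vector space of dimension at most $72$. In a Hilbert--Schmidt orthonormal basis of that space, its coordinates are rational functions of $\tan(\phi/2)$ of bounded degree. Each thus has a bounded number of monotone pieces. Each is also bounded, because the matrix has rank at most six and norm at most two. Hence the curve has length $\lesssim1$.

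Since $\ep\Gc\Gc^\dagger=\ep\Gc^\dagger\Gc=\diag(A,D)$, the squared speed of the curve is $2\tr(A\dot JD\dot J^\dagger)$, evaluated at $J(\phi)$. Averaging the length gives
\[
\big\langle\|A^{1/2}X'D^{1/2}\|_\HS\big\rangle\lesssim1 .
\]
Given $J$, this is the norm of a centered Gaussian vector. Its fourth moment is at most three times the square of its second, so its mean is at least $3^{-1/2}$ times its root mean square. Its mean square is at least $D_{kk}\sum_iS_{ik}A_{ii}$, and Eq.~\eqref{key} follows.

The rotation is that of Maurey and Pisier \cite{pisier}, and the length bound is of the kind in Spijker's lemma \cite{spijker}. Collins \emph{et al.}\ \cite{collins} rotate whole matrices through a complex angle to avoid a degenerate singular value problem. Hermitian bounds obtained from a single row and column appear in Ref.~\cite{apsss}.

\paragraph{Small singular values}
We count the small singular values $s$ of $Y_V$ by
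\[
\nu_V(\ep)=\frac\ep N\tr A_V=\frac\ep N\tr D_V=\frac1N\sum_s\frac{\ep^2}{s^2+\ep^2}\le1,
\]
omitting $V$ when it contains all nodes. We show that for each $r\in(0,1]$ there are $\kappa,\gamma>0$ and an event $\Ec$, failing with probability $\lesssim e^{-\kappa N}$, such that
\begin{equation}
\vev{\nu_V(\ep)}_\Ec\lesssim\ep^\gamma\qquad(|z|\ge r,\ 0<\ep\le1)
\label{wegner}
\end{equation}
for all $V$. Here $\vev{\,\cdot\,}_\Ec=\vev{\,\cdot\,1_\Ec}$. Throughout this argument $\kappa$, $\gamma$ and the implied constants depend only on $r$.

If all gains exceed a fixed $g_0>0$, one line suffices for the full matrix. Since $\ep D_{kk}\le\sqrt{\ep D_{kk}}$, Eq.~\eqref{key} gives $\vev{\nu^{3/2}}\lesssim\ep/g_0$. For general gains we delete nodes until the shift $z$ dominates, as in the last stage of Cook's argument \cite{cook}.

Call column $k\in V$ \emph{heavy} in $V$ if the set $U_k=\{i\in V:g_{ik}\ge\kappa\}$ has at least $\kappa^2N$ elements, and define heavy rows likewise. Let $\Ec$ be the event that $\|J\|$ is at most a suitable absolute constant and that $\|J_V\|\le r/2$ for every $V$ without heavy rows or columns. A standard net argument, given in the Appendix, shows that $\Ec$ has the required probability if $\kappa$ is small.

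For $U\subset V$, put $W=V\setminus U$ and
\[
\alpha(U)=\frac\ep N\sum_{i\in U}(A_V)_{ii},\qquad
\beta(U)=\frac\ep N\sum_{i\in U}(D_V)_{ii}.
\]
Let $0<\theta\le1$. We have $1\le\theta D_W(\theta)+\theta^{-2}Y_W^\dagger Y_W$, and any vector $v$ on $V$ satisfies $\|Y_Wv_W\|\le\|Y_Vv\|+\|J\|\|v_U\|$. On $\Ec$, therefore,
\[
\|v\|^2\le\theta\,v_W^\dagger D_W(\theta)v_W+O(\theta^{-2})\big(\|Y_Vv\|^2+\|v_U\|^2\big).
\]
Sum this over the columns $v$ of $(\ep D_V)^{1/2}$, using $\ep D_V\le1$ and $\ep Y_VD_VY_V^\dagger\le\ep^2$. The result is $\nu_V(\ep)\le\nu_W(\theta)+O(\theta^{-2})[\ep^2+\beta(U)]$. As $\nu_V\le1$, the last term may be replaced by its square root:
\begin{equation}
\nu_V(\ep)\le\nu_{V\setminus U}(\theta)+O(\theta^{-1})\big[\ep+\sqrt{\beta(U)}\,\big].
\label{delete}
\end{equation}
Taking adjoints gives the same inequality with $\alpha(U)$.

We prove Eq.~\eqref{wegner} for $|V|\le m\kappa^2N$ by induction on $m$. The case $m=0$ is trivial, and only $\lceil\kappa^{-2}\rceil$ steps are needed. Assume the bound for $m-1$, with exponent $\gamma\le1$.

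Let column $k$ be heavy in $V$, and set $\beta_k=\ep(D_V)_{kk}\le1$. Equation~\eqref{key} gives $\vev{\sqrt{\beta_k\alpha(U_k)}}\lesssim\ep$. Multiply the $\alpha$ form of Eq.~\eqref{delete} by $\beta_k$, with $U=U_k$ and $\theta=\sqrt\ep$. The induction hypothesis applies to $V\setminus U_k$, so
\[
\vev{\beta_k\,\nu_V(\ep)}_\Ec\lesssim\ep^{\gamma/2}.
\]
Now let $U$ be the set of all heavy columns. Summing over $k\in U$ and using $\beta(U)\le\nu_V(\ep)$ gives $\vev{\beta(U)^2}_\Ec\lesssim\ep^{\gamma/2}$, so $\vev{\sqrt{\beta(U)}}_\Ec\lesssim\ep^{\gamma/8}$. By Eq.~\eqref{delete} with $\theta=\ep^{\gamma/16}$,
\[
\vev{\nu_V(\ep)}_\Ec\le\vev{\nu_{V\setminus U}(\theta)}_\Ec+O(\theta).
\]
Repeat this step for the heavy rows of $V\setminus U$, starting from $\theta$ and ending at $\theta'=\theta^{\gamma/16}$. The remaining set $V'$ has no heavy rows or columns. On $\Ec$ all singular values of $Y_{V'}$ are at least $r/2$, so $\nu_{V'}(\theta')\le4\theta'^2/r^2$. This completes the induction, with the new exponent $(\gamma/16)^2$.

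\paragraph{Eigenvalue density}
For $\ep\ge0$ define
\[
\mu_\ep=\frac1{4\pi N}\Delta\log\det(YY^\dagger+\ep^2),
\]
so that $\mu_0=\mu$. For $\ep>0$ we have $\pi N\mu_\ep=\pbar\tr C=\tr(AD)\ge0$. The total mass is one, because $\tr C\sim N/z$ at infinity. Differentiating in $\ep$ gives
\begin{equation}
\mu_\ep-\mu_{\ep'}=\frac1{2\pi}\Delta\int_{\ep'}^\ep\nu(t)\,\frac{\dd t}t,\qquad 0\le\ep'<\ep .
\label{change}
\end{equation}

Let $f$ be smooth, compactly supported, and constant on some disk $|z|\le r$. Such functions approximate every continuous function of compact support uniformly. Equations~\eqref{wegner} and \eqref{change} give the first bound below, and the proof of (i) gives the second:
\begin{align}
\Big\langle\Big|\int f\,\dd(\mu_\ep-\mu)\Big|\Big\rangle&\lesssim_f\ep^\gamma+e^{-\kappa N},\label{b1}\\
\Big\langle\Big|\int f\,\dd(\mu_\ep-\rho_\ep)\Big|\Big\rangle&\lesssim_{f,\ep}N^{-1/2}.\label{b2}
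\end{align}

Apply these to $J^{(n)}$, which has the same $\rho_\ep$ as $J$. Equation~\eqref{b2} holds for every smooth $f$ of compact support, so $\rho_\ep$ is nonnegative with mass at most one. Together the two bounds show that $\int f\,\dd\vev{\mu^{(n)}}$ is a Cauchy sequence in $n$. By Schur's inequality, $\int|z|^2\dd\vev\mu\le N^{-1}\vev{\tr JJ^\dagger}\le1$ for every ensemble \eqref{model}. Hence $\vev{\mu^{(n)}}$ converges weakly to a probability measure $\rho$ with second moment at most one, and
\begin{equation}
\Big|\int f\,\dd(\rho_\ep-\rho)\Big|\lesssim_f\ep^\gamma .
\label{b3}
\end{equation}
Thus $\rho_\ep\to\rho$ weakly. Now add Eqs.~\eqref{b1}--\eqref{b3} for $J$ itself, and let $N\to\infty$ and then $\ep\to0$. The second moment bounds extend the conclusion to all bounded continuous $f$. This proves (ii).

\paragraph{Block structured and continuous gains}
Suppose the nodes form $M$ populations of sizes $f_mN$, and that $g$ and $\tau$ depend only on the populations. By uniqueness, the solution is constant on each population. Every sum $N^{-1}\sum_j$ becomes $\sum_nf_n$, leaving $3M$ equations that do not involve $N$. The limiting distribution is $\rho=\lim_{\ep\to0}\pi^{-1}\pbar\sum_mf_mc_m$. For positive gains its boundary is given by (iii) with $K_{mn}=|c_m|^2g_{mn}^2f_n$.

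More generally, $\rho$ has a weak limit as $N\to\infty$ whenever $g$ and $\tau$, viewed as step functions on the unit square, converge in measure. To see this, copy the nodes of two networks of sizes $N,N'$ to reach the common size $L=NN'$. Generate both matrices from the same standard Gaussians, using square roots of the covariances of the pairs. Then $L^{-1}\vev{\|J-J'\|_\HS^2}\to0$ as $N,N'\to\infty$. The resolvent identity and Eq.~\eqref{b2} make $\int f\,\dd\rho_\ep$ a Cauchy sequence in $N$, and Eq.~\eqref{b3} transfers this to $\rho$.

Two cases provide a check. If $\tau=0$ and the gains are positive, Eq.~\eqref{outside} gives $c_i=1/z$. The support is then exactly the disk whose squared radius is the Perron eigenvalue of $S$, as in Ref.~\cite{ass}. If $g=1$ and $\tau$ is constant, then $z=1/c+\tau c$ and $\lambda_1=|c|^2$. The boundary is the ellipse with semiaxes $1\pm\tau$ \cite{sommers}.

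The theorem concerns the distribution of eigenvalues and makes no claim about individual outliers. Part (iii) describes $\rho$ at a given $N$, which for block structured gains is the limit itself. We have not treated matrices with real elements, which Ref.~\cite{ks} examines numerically.

In summary, the predictions of Ref.~\cite{ks} rest on three short computations: the derivative \eqref{flow}, the length bound behind Eq.~\eqref{key}, and the sum of squares \eqref{sos} below. None of them deteriorates as reciprocal connections become perfectly correlated.

\appendix
\section{Appendix}

\paragraph{Probability of the event $\Ec$}
Consider at most $e^{bN}$ centered Gaussian variables, each of variance at most $\eta/N$. By a union bound, all are $\lesssim\sqrt{(b+\kappa)\eta}$ except with probability $\lesssim e^{-\kappa N}$. The norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the unit spheres, and in $\mathbb C^m$ such a net needs at most $9^{2m}$ points. Finally, $u^\dagger Jv$ has variance $\sum_{ij}S_{ij}|u_i|^2|v_j|^2$.

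Taking $\eta=1$ and $b\lesssim1$ gives $\|J\|\lesssim1$. Taking $\eta=1$ and $b\lesssim\kappa\log(e/\kappa)$ shows that all submatrices with at most $\kappa N$ rows and columns have norm $\lesssim\sqrt{\kappa\log(e/\kappa)}$.

If $V$ has no heavy rows or columns, the row and column sums of $S$ within $V$ are at most $2\kappa^2$. For net vectors $u,v$ on $V$, let $u',v'$ retain only the coordinates of modulus above $(\kappa N)^{-1/2}$. Each has at most $\kappa N$ nonzero coordinates, so $u'^\dagger Jv'$ is covered by the previous bound. The remainder $u^\dagger Jv-u'^\dagger Jv'$ has variance at most $4\kappa/N$, and there are at most $2^N9^{4N}$ choices of $(V,u,v)$. Hence $\|J_V\|\lesssim\sqrt{\kappa\log(e/\kappa)}$ for all such $V$. This is at most $r/2$ for small $\kappa$.

\paragraph{The density as a sum of squares}
From now on fix $N$ and positive gains. Let $0<\ep\le1$ and let $z$ range over a bounded set. Implied constants may depend on $N$, $g$ and this set.

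For a positive vector $p$, let $\lambda(p)$ be the common Perron eigenvalue of $\diag(p)S$ and $\diag(p)S^\top$. Take Perron vectors of $\diag(p)S$ and $\diag(p')S^\top$, and form their componentwise geometric mean $v$. Since $|T_{ij}|\le\sqrt{S_{ij}S_{ji}}$, the Cauchy--Schwarz inequality gives $\sqrt{p_ip_i'}\sum_j|T_{ij}|v_j\le\sqrt{\lambda(p)\lambda(p')}\,v_i$. So whenever $|y|^2=pp'$, the spectral radius obeys
\begin{equation}
\operatorname{spr}[\diag(y)T]\le\sqrt{\lambda(p)\lambda(p')}.
\label{perron}
\end{equation}

Equations~\eqref{sc} imply
\begin{equation}
1-cw=a\hat d=\hat ad,\qquad ad+|c|^2=1/q .
\label{ident}
\end{equation}
Summing $a\hat d=\hat ad$ shows that $\sum_ia_i=\sum_id_i\equiv\sigma$. Since $a\hat d\le1$, we have $\sigma^2\min S_{ij}\le N$. Also $q_i=\hat d_i/d_i\ge S_{ii}$. Hence $a,d,c,w,q$ are all bounded, and $a_i,d_i\gtrsim\sigma$.

Because $Sd\le qd$, we have $\lambda(1/q)\le1$. With $Q=\diag(q)$, Eq.~\eqref{perron} then gives $\|Q^{-1/2}TQ^{-1/2}\|\le1$. The matrix $B=Q-TQ^{-1}T$ therefore satisfies $0\le B\le Q$.

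Put $x=\pbar c$, $h=\pbar\log d$, $\hat h=\pbar\log\hat d$ and $\ell=\pbar\log q=\hat h-h$. Apply $\pbar$ to $q\bar c=z-Tc$ and to $qc=\bar z-T\bar c$, and eliminate $\pbar\bar c$:
\begin{equation}
\mathbf 1=Bx+\bar w\ell-T(\bar c\,\ell).
\label{linear}
\end{equation}
Multiply by $x^\dagger$. As $\rho_\ep$ and $cw$ are real, and $\p(cw)=\bar x\bar w-\bar c\,T\bar x$, we obtain
\[
\pi N\rho_\ep=x^\dagger Bx+\sum_i\ell_i\,\p(c_iw_i).
\]
By Eq.~\eqref{ident} the last sum equals
\begin{multline*}
\sum_i\big[h_i\,\p(\hat a_id_i)-\hat h_i\,\p(a_i\hat d_i)\big]\\
=\sum_i\big[\hat a_id_i|h_i|^2-a_i\hat d_i|\hat h_i|^2\big],
\end{multline*}
since the terms containing $\p a$ cancel. Using $\hat d_i\hat h_i=\sum_jS_{ij}d_jh_j$ to complete the square, we find
\begin{multline}
\pi N\rho_\ep=x^\dagger Bx+\sum_{ij}a_iS_{ij}d_j|h_j-\hat h_i|^2\\
+\ep\sum_i\big(d_i|h_i|^2+a_i|\hat h_i|^2\big).
\label{sos}
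\end{multline}
The first term gives $\|Bx\|^2\lesssim\rho_\ep$, and the terms with $j=i$ give $\sigma^2\|\ell\|^2\lesssim\rho_\ep$. On the other hand, $1\lesssim\|Bx\|^2+\|\ell\|^2$ by Eq.~\eqref{linear}. Hence
\begin{equation}
\sigma^2\lesssim\rho_\ep .
\label{lower}
\end{equation}

\paragraph{Boundary of the distribution}
Suppose first that $\rho$ vanishes on a disk around $z_0$. Average Eq.~\eqref{change} for $J^{(n)}$, and let $n\to\infty$ and then $\ep'\to0$. On the disk this gives
\[
\rho_\ep=\Delta u_\ep,\qquad u_\ep(z)=\frac1{2\pi N}\int_0^\ep\sigma(z,t)\,\dd t .
\]
We now argue as for the Keller--Osserman bound \cite{ko}. Take a smooth cutoff $\chi$ supported in the disk and equal to one near $z_0$, and let constants depend on it. Set $F(\ep)=\|\chi^2\sigma(\cdot,\ep)\|_{L^2}$. Since $|\Delta\chi^4|\lesssim\chi^2$, Eq.~\eqref{lower} gives
\[
F(\ep)^2\lesssim\int\chi^4\Delta u_\ep\lesssim\int\chi^2u_\ep\lesssim\int_0^\ep F(t)\,\dd t .
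\]
As $F$ is bounded, taking the supremum over $(0,\ep]$ yields $F(\ep)\lesssim\ep$. Then $\int\chi^2u_\ep\lesssim\ep^2$. The function $u_\ep$ is continuous, nonnegative and subharmonic on the disk, so $u_\ep(z_0)\lesssim\ep^2$.

Thus $\sigma(z_0,\ep)\lesssim\ep$ along some sequence $\ep\to0$. Pass to a subsequence on which $c$ and $\tilde d=d/\ep$ converge. By Eq.~\eqref{ident} the limit satisfies $cw=1$, which is Eq.~\eqref{outside}, and $1/q=|c|^2$. The equation for $d$ becomes $\tilde d=|c|^2+K\tilde d$. So $\tilde d$ is positive and $K\tilde d<\tilde d$, which means $\lambda_1<1$.

Conversely, suppose Eq.~\eqref{outside} has a solution with $\lambda_1<1$ at $z_0$. Write Eqs.~\eqref{sc} in the unknowns $\tilde a=a/\ep$, $\tilde d=d/\ep$ and $c$. They are smooth at $\ep=0$ as long as no $w_i$ vanishes, and there they read
\[
c=\frac1w,\qquad \tilde a=\frac{1+S^\top\tilde a}{|w|^2},\qquad \tilde d=\frac{1+S\tilde d}{|w|^2}.
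\]
At $z_0$ the last two equations have positive solutions, given by Neumann series. The Jacobian is block triangular, with diagonal blocks $1-\diag(c^2)T$, $1-\diag(|c|^2)S^\top$ and $1-K$. All three are invertible, the first by Eq.~\eqref{perron}. The implicit function theorem gives a smooth solution near $(z_0,0)$ with $\tilde a,\tilde d>0$. For $\ep>0$ it is the solution in (i). At $\ep=0$ it satisfies $[1-\diag(c^2)T]\pbar c=0$, so $\pbar c=0$. Hence $\rho=0$ near $z_0$. This proves the first assertion of (iii).

A boundary point of the support is a limit of points with $\lambda_1<1$. Their solutions are bounded, because $S_{ii}|c_i|^2\le\lambda_1$. A subsequence converges to a solution with $\lambda_1\le1$, and equality must hold because the point is in the support.

Finally, two solutions $c,c'$ of Eq.~\eqref{outside} at the same $z$ satisfy $c-c'=\diag(cc')T(c-c')$. If one had $\lambda_1=1$ and the other $\lambda_1<1$, Eq.~\eqref{perron} would force $c=c'$, which is impossible. So a point having a solution with $\lambda_1=1$ lies in the support. This completes the proof of the theorem.

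\end{document}
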